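\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\ZZ}{\mathbb Z}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Consistent Grouping of Quantile Association Curves
with Estimated Ranks}
\author{Claude}
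\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Responses measured in different units can be compared through their
conditional percentile ranks. Wang, Ma and Wei (2026) group such responses by
their varying-coefficient quantile curves and show that an information
criterion recovers the true groups when the ranks are estimated by cross-fitted
kernel smoothing. We give a short proof of this selection theorem. One lower
bound for the check loss excludes both wrong pooling and unnecessary splitting,
with no expansion of the score or of the coefficient estimator. The bias from
inverting the estimated distribution function is controlled by exchanging one
training observation. We assume exactly shared curves, a bounded nondegenerate
design, local smoothness, a positive rank density near the target quantile, and
undersmoothed bandwidths. The penalty rates are the original ones. The spline
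dimension may be as large as \(o(n^{1/2})\), and the fitted values need not
have a density.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A genetic risk score may be associated with many traits, and the strength of
each association may depend on age. Traits with the same age profile can be
analyzed together, provided that the data reveal which traits these are.
\citet{wang2026} address this question by converting each response to an
estimated age-specific rank, fitting spline quantile regressions under every
candidate partition of the responses, and minimizing an information criterion.
Their main guarantee for the method, Theorem~2 of that paper, is that the
selected partition is correct with probability tending to one. Their inference
after selection rests on this result.

The difficulty lies in the size of the penalty. With \(J_n\) spline
coefficients, the cost of an extra group is only required to dominate
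\(J_n/n\) and the squared spline approximation error. The squared error of the
estimated ranks can be much larger: it is about \(n^{-2/3}\) at the suggested
bandwidths, where \(J_n=o(n^{1/3})\). A proof must therefore show that the rank
errors average out. The theory in \citet{wang2026} introduces a population
spline minimizer for each candidate and a score representer built from the
conditional density of its fitted values. It then develops a score expansion,
a coefficient expansion, and a separate loss expansion for partitions that
split a true group.

Earlier work on information criteria includes \citet{sin1996} and, for quantile
regression with diverging dimension, \citet{lee2014}. \citet{kim2007} studies
spline quantile regression with varying coefficients, and
\citet{bhattacharya2020} studies quantile regression with generated responses.
Our argument borrows two ideas from other settings. The first is localization
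of a convex Lipschitz loss, as in \citet{hjort1993} and \citet{chinot2020}. The
second is an exchange argument for weighted quantiles, used by
\citet[Theorem~4.1]{bhattacharyya2024} to bound the coverage of conformal
prediction sets; see also \citet{angelopoulos2024} for equally weighted
monotone losses. Lemma~\ref{lem:exchange} below is a two-sided version of that
argument for smoothed distribution functions.

We prove the selection theorem without the representer, the population
minimizers, or any of the three expansions. The exchange argument shows that
the conditional distribution function of an estimated rank is, on average,
close to that of the true rank. What remains is noise of variance
\(O\{(nh)^{-1}\}\), where \(h\) is the bandwidth in age. Given the training
ages, this noise is independent at ages more than \(2h\) apart, so integration
over age reduces its variance to \(O(n^{-1})\). Rank estimation thus enters
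loss differences on the same scale as ordinary sampling error, and convexity
completes the proof.

The results assume exact sharing, a bounded nondegenerate design, local
smoothness and density bounds, and the rates
\eqref{eq:rates} and \eqref{eq:penalty}. These rates cover the whole window
displayed by \citet{wang2026}. The exact wording of their Conditions C1--C7 is
in a supplement that was not available to us, so we state our conditions in
full and compare them with their main text in Remark~\ref{rem:conditions}. We
do not reprove their distributional results.

Section~\ref{sec:method} recalls the model and the selector,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion}
discusses their scope. The Supplementary Material, included below, contains the
regularity conditions and all proofs.

\section{Grouped Quantile Regression on Estimated Ranks}
\label{sec:method}

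The model and procedure in this section are those of \citet{wang2026}.

\subsection{Rank-Scale Model}

We observe \(n\) independent copies of \((Y_k,W_k)_{k=1}^K\), where
\(W_k=(X_k,C_k,T_k)\in\R\times\R^q\times[0,1]\) and \(K,q\) are fixed.
Dependence across \(k\) is unrestricted. Put
\(F_k(y\mid t)=\Pp(Y_k\le y\mid T_k=t)\) and \(R_k=F_k(Y_k\mid T_k)\). At a
fixed level \(\tau\in(0,1)\), the conditional quantile of \(R_k\) given \(W_k\)
is assumed to be
\begin{equation}
\label{eq:model}
v_k^0(W_k)=X_k\alpha^0_{g_0(k)}(T_k)+C_k^\top\xi_k^0 .
\end{equation}
The curves \(\alpha_1^0,\ldots,\alpha_{M_0}^0\) are distinct, and the level
sets of \(g_0\) form the true partition \(\Gcal_0\).

The sample is split, independently of the data, into a fixed number \(L\ge2\)
of equal folds. For observation \(i\), the estimated rank is
\(\widehat R_{ik}=\widehat F_k(Y_{ik}\mid T_{ik})\), where
\[
\widehat F_k(y\mid t)=\sum_j\omega_{jk}(t)\mathcal K_{b_y}(y-Y_{jk}),
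\qquad
\omega_{jk}(t)=\frac{K_h(T_{jk}-t)}{\sum_{j'}K_h(T_{j'k}-t)},
\]
and the sums run over the training observations, those outside the fold of
\(i\). Here \(K_h(u)=K_T(u/h)/h\) and
\(\mathcal K_{b_y}(u)=\int_{-\infty}^{u/b_y}K_y(z)\dd z\). Equal weights are
used when the denominator vanishes.

\subsection{Penalized Choice of the Partition}

Let \(B(t)\in\R^{J_n}\) be a B-spline basis and
\(\rho_\tau(u)=u\{\tau-\one(u<0)\}\). A partition
\(\Gcal=\{G_1,\ldots,G_M\}\) has loss
\[
L_n(\Gcal)=\min_{\{\theta_m\},\{\xi_k\}}\frac1n\sum_{i=1}^n\sum_{m=1}^M
\sum_{k\in G_m}
\rho_\tau\{\widehat R_{ik}-X_{ik}B(T_{ik})^\top\theta_m-C_{ik}^\top\xi_k\}.
\]
Given a fixed family \(\mathfrak G\) of partitions containing \(\Gcal_0\), the
selector \(\widehat\Gcal\) is any minimizer over \(\mathfrak G\) of
\[
IC_n(\Gcal)=L_n(\Gcal)+a_n(|\Gcal|J_n+Kq),
\]
where \(a_n>0\), and \(\widehat M=|\widehat\Gcal|\). We call
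\(\Gcal\ne\Gcal_0\) a proper refinement if each of its blocks lies inside a
true group.

\section{Consistency from a Single Loss Bound}
\label{sec:theory}

We first bound the loss for one response and then compare partitions.
Conditions A1--A4 in Section~\ref{sec:conditions} require a bounded
nondegenerate design, spline approximation error \(O(J_n^{-r})\) for some
\(r>0\), local smoothness and density bounds, and symmetric kernels with
\(K_T\) compactly supported. The bandwidths and spline dimension satisfy
\begin{equation}
\label{eq:rates}
nh^2\to\infty,\qquad \sqrt n\,(h^2+b_y^2)=O(1),\qquad
J_n\to\infty,\qquad J_n^2/n\to0 .
\end{equation}

\subsection{A Uniform Lower Bound for the Loss}

Let \(\alpha_m^*\) be the spline approximation to \(\alpha_m^0\) in
Condition A2, and define \(v_k^*\) by putting \(\alpha^*_{g_0(k)}\) in place of
\(\alpha^0_{g_0(k)}\) in \eqref{eq:model}. Under any partition, a fit for
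response \(k\) has the form \(v_k^*+f\), where \(f\) belongs to the linear
space \(\Vcal_k\) of functions
\(f(W_k)=X_kB(T_k)^\top\theta+C_k^\top\xi\). Define
\[
D_{nk}(f)=\frac1n\sum_{i=1}^n
\left[\rho_\tau\{\widehat R_{ik}-v_k^*(W_{ik})-f(W_{ik})\}
-\rho_\tau\{\widehat R_{ik}-v_k^*(W_{ik})\}\right].
\]
We measure the size of \(f\) by \(\Hcal_k(f)=\E\phi\{f(W_k)\}\), where
\(\phi(u)=u^2/(1+|u|)\). Like an expected check loss, \(\phi\) is convex,
quadratic near its minimum, and linear far from it.

\begin{theorem}[Uniform loss bound]
\label{thm:loss}
Assume \eqref{eq:model}, Conditions A1--A4, and \eqref{eq:rates}. There is a
constant \(c>0\) such that, for each \(k\) and every deterministic sequence
\(x_n\in(0,1]\) with \(J_n/n+J_n^{-2r}=o(x_n)\),
\[
D_{nk}(f)\ge c\min\{\Hcal_k(f),x_n\}-o_p(x_n)
\qquad\text{for all }f\in\Vcal_k,
\]
where the remainder does not depend on \(f\).
\end{theorem}

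Taking \(x_n\) equal to the cost of one extra group shows that splitting cannot
repay that cost. Taking \(x_n\) constant shows that pooling distinct curves
raises the loss by a fixed amount. Sections~\ref{sec:rank}
and~\ref{sec:loss} prove the bound.

\subsection{Group Recovery and Curve Estimation}

The penalty conditions are
\begin{equation}
\label{eq:penalty}
a_nJ_n\to0,\qquad na_n\to\infty,\qquad a_nJ_n^{2r+1}\to\infty,
\end{equation}
where the last two are imposed only if \(\mathfrak G\) contains a proper
refinement.

\begin{theorem}[Recovery of the partition and the number of groups]
\label{thm:selection}
Assume \eqref{eq:model}, Conditions A1--A4, \eqref{eq:rates}, and
\eqref{eq:penalty}. Then
\[
\Pp(\widehat\Gcal=\Gcal_0)\to1,\qquad \Pp(\widehat M=M_0)\to1 .
\]
A minimizer of \(L_n\) among partitions with \(M_0\) blocks also equals
\(\Gcal_0\) with probability tending to one, and this does not require
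\eqref{eq:penalty}.
\end{theorem}

The same loss bound gives the integrated rate in Corollary~2 of
\citet{wang2026}. Section~\ref{sec:selection} proves both statements.

\begin{corollary}[Curve convergence rate]
\label{cor:curve}
Assume \eqref{eq:model}, Conditions A1--A4 with \(r\ge1/2\), and
\eqref{eq:rates}. The curves \(\widehat\alpha_m\) fitted under \(\Gcal_0\)
satisfy
\(\int_0^1(\widehat\alpha_m-\alpha_m^0)^2\dd t=O_p(J_n/n+J_n^{-2r})\).
\end{corollary}

\begin{remark}[Comparison of assumptions]
\label{rem:conditions}
The limits in \eqref{eq:penalty} are those listed in Remark~2 of
\citet{wang2026}. Their Remark~1 requires
\(\sqrt n\bar\lambda_n\varepsilon_n^2\to0\) and
\(\sqrt n\bar\lambda_n(h^2+b_y^2)\to0\), where
\(\varepsilon_n^2\ge\log n/(nh)\) and \(\bar\lambda_n\), the size of the
representer, may grow like \(J_n^{1/2}\). These imply the bandwidth conditions
in \eqref{eq:rates} even with \(\bar\lambda_n\) replaced by one. Conditions
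A1--A4 are our explicit form of the sampling, information, smoothness, and
approximation assumptions that their main text describes in words. We have not
checked them against the wording of C1--C7. We assume no representer bound, no
density for the fitted values, and no stochastic expansion. The loss gap for
wrong partitions is proved rather than assumed.
\end{remark}

\begin{remark}[A wider range of spline dimensions]
The window displayed by \citet{wang2026} is
\(h\asymp b_y\asymp(\log n/n)^{1/3}\) and
\(J_n=o\{n^{1/3}(\log n)^{-4/3}\}\). With \(a_n\asymp\log n/n\), it requires
\(r>1\). For the same bandwidths and penalty, Theorem~\ref{thm:selection}
allows \((n/\log n)^{1/(2r+1)}\ll J_n\ll n^{1/2}\), which is possible for every
\(r\ge1/2\).
\end{remark}

\section{Discussion}
\label{sec:discussion}

Group recovery depends on the order of the first-stage contribution to the
loss, and this order can be found without computing an influence function. The
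proof uses the fact that the kernel weights are nonnegative, small, local, and
nearly centered. Since the fitted values need no density, it also applies when
\(X_k\) and \(C_k\) are discrete, as with a single genotype and an intercept.
Confidence intervals require the first-stage contribution to the variance
itself. For that purpose the correction derived by \citet{wang2026} is still
needed.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}

\section{Regularity Conditions and Standard Inequalities}
\label{sec:conditions}

We drop the index \(k\) until Section~\ref{sec:selection}. The law of the data
does not depend on \(n\), and \(n\) is taken sufficiently large throughout. The
symbols \(\lesssim\) and \(\gtrsim\) hide positive nonrandom constants that do
not depend on \(n\) or on the arguments of the functions involved. Write \(P\)
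for the law of \(W\), \(\norm{\cdot}_p\) for the norm of \(L^p(P)\), and \(t\)
for the last coordinate of a covariate value \(w\). Let
\(\Gamma(s\mid w)=\Pp(R\le s\mid W=w)\). The following conditions hold for each
response.

\begin{description}
\item[A1 (Design).] \(X\) and \(C\) are bounded. The density \(p_T\) of \(T\)
has bounded variation and is bounded away from zero on \([0,1]\). For all
bounded measurable \(\alpha\) and all \(\xi\in\R^q\),
\[
\E\{X\alpha(T)+C^\top\xi\}^2\gtrsim\int_0^1\alpha^2\dd t+|\xi|^2 .
\]
\item[A2 (Splines).] The splines have fixed degree and quasi-uniform knots. The
curves \(\alpha_m^0\) are distinct in \(L^1[0,1]\), and there are splines
\(\alpha_m^*\) with \(\sup_t|\alpha_m^*-\alpha_m^0|\lesssim J_n^{-r}\), where
\(r>0\).
\item[A3 (Local smoothness).] \(F(y\mid t)\) is continuous in \(y\), and
\(\Gamma(\cdot\mid w)\) has a density \(b(\cdot\mid w)\). For some
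\(\kappa>0\), the intervals \([v^0(w)-3\kappa,v^0(w)+3\kappa]\) lie in a
compact interval \(\mathcal I\subset(0,1)\). On them, \(b(\cdot\mid w)\) is
bounded, bounded away from zero, and Lipschitz, uniformly over \(P\)-almost all
\(w\). The function \(F\) has bounded first and second derivatives in \((y,t)\)
within a fixed distance of \(\{(y,t):F(y\mid t)\in\mathcal I\}\).
\item[A4 (Kernels).] \(K_T\) and \(K_y\) are symmetric probability densities.
\(K_T\) is bounded, piecewise continuous, and supported on \([-1,1]\), and
\(K_y\) has finite variance.
\end{description}

Because the spline spaces become dense in \(L^2[0,1]\), the inequality in A1
follows from the usual lower eigenvalue bound for the normalized spline design
matrix of each response.

We use three textbook tools.

\emph{Hoeffding's inequality} \citep[Theorem~2]{hoeffding1963}. A sum of
independent variables with values in \([0,\omega_j]\) exceeds its mean by
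\(u>0\) or more with probability at most \(\exp(-2u^2/\sum_j\omega_j^2)\). The
same bound holds for the lower tail.

\emph{Symmetrization and contraction}
\citep[Lemma~6.3 and Theorem~4.12]{ledoux1991}. Let \((\varphi_i,W_i)\),
\(i\le N\), be independent and identically distributed, with \(W_i\sim P\) and
\(\varphi_i\) a \(1\)-Lipschitz function vanishing at zero. Let \(e_i\) be
independent random signs. If \(f\) ranges over the ball
\(\norm f_2\le\delta\) of a \(d\)-dimensional subspace of \(L^2(P)\), then
\begin{equation}
\label{eq:contraction}
\E\sup_f\Big|\frac1N\sum_i\big[\varphi_i\{f(W_i)\}-\E\varphi_i\{f(W_i)\}\big]\Big|
\le4\,\E\sup_f\Big|\frac1N\sum_ie_if(W_i)\Big|\le4\delta\sqrt{d/N}.
\end{equation}
The last step is the Cauchy--Schwarz inequality in an orthonormal basis.

\emph{Sub-Gaussian sums and Dudley's bound}
\citep[Sections~2.5--2.6 and Theorem~8.1.3]{vershynin2018}. The norm
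\(\norm Z_{\psi_2}=\inf\{a>0:\E e^{Z^2/a^2}\le2\}\) is equivalent to the least
\(a\) with \(\Pp(|Z|>u)\le2e^{-u^2/a^2}\) for all \(u>0\). Centering increases
it by at most a constant factor, and independent centered variables satisfy
\(\norm{\sum_jZ_j}_{\psi_2}^2\lesssim\sum_j\norm{Z_j}_{\psi_2}^2\). If \(\ZZ\)
is a continuous centered process on the ball above, with \(\ZZ(0)=0\) and
\(\norm{\ZZ(f)-\ZZ(f')}_{\psi_2}\le\sigma\norm{f-f'}_2\), then
\begin{equation}
\label{eq:dudley}
\E\sup_f|\ZZ(f)|\lesssim\sigma\int_0^\delta\sqrt{d\log(3\delta/u)}\dd u
\lesssim\sigma\delta\sqrt d .
\end{equation}

\section{The Distribution of an Estimated Rank}
\label{sec:rank}

The first lemma bounds the bias of a weighted quantile without linearizing it.
The exchange in its proof follows \citet{bhattacharyya2024}.

\begin{lemma}[Weighted quantiles]
\label{lem:exchange}
Let \(H_1,\ldots,H_N\) be independent random continuous distribution functions,
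and let \(\omega_j\in[0,\eta]\) be constants with sum one. Put
\(\widehat H=\sum_j\omega_jH_j\), \(\bar H=\E\widehat H\),
\(\widehat Q(s)=\inf\{y:\widehat H(y)\ge s\}\), and
\(U=\bar H\{\widehat Q(s)\}\), where \(0<s<1\). Then
\[
|\E U-s|\le\eta,\qquad \Pp(|U-s|>u)\le2e^{-2u^2/\eta}\quad(u>0).
\]
\end{lemma}

\begin{proof}
Let \(\widehat Q_j\) be the quantile function obtained when \(H_j\) is replaced
by an independent copy \(H_j'\). Independence gives the first identity below.
Exchanging \(H_j\) with \(H_j'\) gives the second, for every \(a\in(0,1)\):
\[
\sum_j\omega_j\E H_j'\{\widehat Q(s)\}=\E U,
\qquad
\sum_j\omega_j\E H_j'\{\widehat Q_j(a)\}=\E\widehat H\{\widehat Q(a)\}=a .
\]
The replacement changes \(\widehat H\) by at most \(\eta\), so
\(\widehat Q_j(s-\eta)\le\widehat Q(s)\le\widehat Q_j(s+\eta)\). Hence
\(s-\eta\le\E U\le s+\eta\). If a level \(s\pm\eta\) falls outside \((0,1)\),
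the corresponding bound on \(\E U\) is trivial.

If \(s+u<1\), choose \(y\) with \(\bar H(y)=s+u\). The event \(U>s+u\) forces
\(\widehat Q(s)>y\), and so \(\widehat H(y)<\bar H(y)-u\). Hoeffding's
inequality applies with \(\sum_j\omega_j^2\le\eta\). Likewise, if \(s-u>0\) and
\(\bar H(y)=s-u\), then \(U<s-u\) forces \(\widehat H(y)\ge\bar H(y)+u\). In
the remaining cases the tail event is empty.
\end{proof}

Fix a fold. Let \(\Dcal\) denote its training data and \(\Tcal\) the training
values \(T_j\). For an observation in the fold, put
\(\widehat\Gamma(s\mid w)=\Pp(\widehat R<s\mid W=w,\Dcal)\). Define
\[
\gamma(t)=\Big|\sum_j\omega_j(t)(T_j-t)\Big|+h^2+b_y^2+\frac1{nh}.
\]

\begin{lemma}[Small bias and local noise]
\label{lem:rank}
Under A1, A3, A4, and \eqref{eq:rates}, \(\int_0^1\gamma\dd t=O_p(n^{-1/2})\).
On a \(\Tcal\)-measurable event \(\Ecal_n\) with \(\Pp(\Ecal_n)\to1\), there is
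a uniformly bounded random function \(Z\) such that
\[
|\widehat\Gamma(s\mid w)-\Gamma(s\mid w)-Z(s,w)|\lesssim\gamma(t)
\qquad\text{whenever }|s-v^0(w)|\le2\kappa .
\]
Conditionally on \(\Tcal\), the variable \(Z(s,w)\) has mean zero, satisfies
\(\norm{Z(s,w)}_{\psi_2}\lesssim(nh)^{-1/2}\), and depends only on the training
responses \(Y_j\) with \(|T_j-t|\le h\).
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} The kernel \(K_T\) is bounded away from zero on
some interval and on its reflection. We can therefore divide \([0,1]\) into
equal cells of length of order \(h\) so that, for each \(t\),
\(K_h(\cdot-t)\gtrsim1/h\) on at least one cell. Let \(\Ecal_n\) be the event
that every cell contains at least half its expected number of training points.
Chebyshev's inequality and a union bound give
\(\Pp(\Ecal_n^c)\lesssim1/(nh^2)\to0\). On \(\Ecal_n\), for all \(t\),
\[
\sum_jK_h(T_j-t)\gtrsim n,\qquad
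\omega_j(t)\lesssim(nh)^{-1}\one(|T_j-t|\le h).
\]
The training average \(\beta(t)\) of \(K_h(T_j-t)(T_j-t)\) has variance
\(O(h/n)\) and mean \(h\int uK_T(u)\{p_T(t+hu)-p_T(t)\}\dd u\), with \(p_T\)
extended by zero. Bounded variation gives
\(\int|p_T(t+hu)-p_T(t)|\dd t\lesssim h|u|\), so
\(\E\int_0^1|\beta|\dd t\lesssim h^2+\sqrt{h/n}\). On \(\Ecal_n\), the first
term of \(\gamma\) is \(\lesssim|\beta|\), and \eqref{eq:rates} yields
\(\int_0^1\gamma\dd t=O_p(n^{-1/2})\). That term is also at most \(h\), so
\(\gamma\to0\) uniformly on \(\Ecal_n\). From now on we condition on \(\Tcal\)
and work on this event.

\emph{Step 2: the smoothing bias.} The conditional mean of \(\widehat F\) is
\[
\bar F(y\mid t)=\sum_j\omega_j(t)\int F(y-b_yz\mid T_j)K_y(z)\dd z .
\]
Suppose \(F(y\mid t)\in\mathcal I\), and expand \(F(y-b_yz\mid T_j)\) to first
order at \((y,t)\). The remainder is \(O\{b_y^2z^2+(T_j-t)^2\}\). For small
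increments this follows from A3, and for the others from the boundedness of
\(F\) and of its gradient at \((y,t)\). The term linear in \(z\) integrates to
zero. Thus
\begin{equation}
\label{eq:bias}
|\bar F(y\mid t)-F(y\mid t)|\lesssim\gamma(t)
\qquad\text{if }F(y\mid t)\in\mathcal I .
\end{equation}

\emph{Step 3: inversion.} Apply Lemma~\ref{lem:exchange} with
\(H_j=\mathcal K_{b_y}(\cdot-Y_j)\), weights \(\omega_j(t)\), and
\(\eta\lesssim(nh)^{-1}\). Write \(\widehat Q=\widehat Q(s)\), so that
\(U=\bar F(\widehat Q\mid t)\). Given \(W=w\), the event \(\{\widehat R<s\}\)
equals \(\{Y<\widehat Q\}\), which lies between \(\{R<F(\widehat Q\mid t)\}\)
and \(\{R\le F(\widehat Q\mid t)\}\). Since \(R\) has a conditional density and
\((Y,W)\) is independent of \(\Dcal\),
\[
\widehat\Gamma(s\mid w)=\Gamma\{F(\widehat Q\mid t)\mid w\}.
\]
Choose \(y_\pm\) with \(F(y_\pm\mid t)=v^0(w)\pm3\kappa\). If
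\(|U-s|\le\kappa/2\), then \eqref{eq:bias} gives
\(\bar F(y_-\mid t)<U<\bar F(y_+\mid t)\). In that case
\(y_-<\widehat Q<y_+\), so \eqref{eq:bias} applies at \(\widehat Q\). The bound
on \(b\) now shows that
\[
e=\{\widehat\Gamma(s\mid w)-\Gamma(U\mid w)\}\one(|U-s|\le\kappa/2)
\quad\text{satisfies}\quad |e|\lesssim\gamma(t).
\]
The remaining part, \(Z_0=\widehat\Gamma(s\mid w)-\Gamma(s\mid w)-e\), obeys
\[
|Z_0-b(s\mid w)(U-s)|\lesssim(U-s)^2 .
\]
Indeed, if \(|U-s|\le\kappa/2\), then \(Z_0=\Gamma(U\mid w)-\Gamma(s\mid w)\)
and \(b\) is Lipschitz between \(s\) and \(U\). Otherwise the left side is
bounded and \((U-s)^2>\kappa^2/4\). In particular \(|Z_0|\lesssim|U-s|\).
Lemma~\ref{lem:exchange} therefore gives
\(\norm{Z_0}_{\psi_2}\lesssim(nh)^{-1/2}\) and
\(|\E(Z_0\mid\Tcal)|\lesssim(nh)^{-1}\le\gamma(t)\). Set
\(Z=Z_0-\E(Z_0\mid\Tcal)\). Given \(\Tcal\), this is a function of
\(\widehat Q\), which involves only the responses with \(\omega_j(t)>0\).
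\end{proof}

\section{Proof of the Loss Bound}
\label{sec:loss}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
\emph{Step 1: localization.} A spline \(\alpha\) is a polynomial of fixed
degree on intervals of length \(\gtrsim1/J_n\), so
\(\sup\alpha^2\lesssim J_n\int_0^1\alpha^2\dd t\). By A1,
\(\norm f_\infty\lesssim J_n^{1/2}\norm f_2\) on \(\Vcal\). The definition of
\(\phi\) gives \(\norm f_2^2\le\Hcal(f)(1+\norm f_\infty)\), and the
Cauchy--Schwarz inequality gives \(\norm f_1^2\le\Hcal(f)(1+\norm f_1)\).
Solving these quadratic inequalities yields
\begin{equation}
\label{eq:norms}
\norm f_2\lesssim\Hcal(f)^{1/2}+J_n^{1/2}\Hcal(f),\qquad
\norm f_1\le\Hcal(f)^{1/2}+\Hcal(f).
\end{equation}
On \(\mathcal S=\{f\in\Vcal:\Hcal(f)\le x_n\}\) we thus have
\(\norm f_1\le2x_n^{1/2}\) and \(\norm f_2\le\delta_n\), where
\(\delta_n\asymp x_n^{1/2}+J_n^{1/2}x_n\). The assumption on \(x_n\) and
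\(J_n^2/n\to0\) imply
\begin{equation}
\label{eq:small}
\delta_n\sqrt{J_n/n}+J_n^{-r}x_n^{1/2}=o(x_n).
\end{equation}

\emph{Step 2: sampling error.} Fix a fold and condition on its training data,
as is usual with cross-fitting \citep{chernozhukov2018}. In the integral form
of \citet{knight1998}, a summand of \(D_n(f)\) is
\[
\Delta_f=\int_0^{f(W)}\big[\one\{\widehat R<v^*(W)+u\}-\tau\big]\dd u .
\]
This is a \(1\)-Lipschitz function of \(f(W)\) that vanishes at zero. By
\eqref{eq:contraction} with \(d=J_n+q\) and \(N=n/L\), its average over the
fold is \(\E(\Delta_f\mid\Dcal)+O_p(\delta_n\sqrt{J_n/n})\), uniformly on
\(\mathcal S\).

\emph{Step 3: the conditional mean.} Let \(\bar u\) be \(u\) truncated to
\([-\kappa,\kappa]\), and put \(s_u=v^*(w)+\bar u\). Since
\(|v^*-v^0|\lesssim J_n^{-r}\to0\), we have \(|s_u-v^0(w)|\le2\kappa\). As
\(\widehat\Gamma\) is nondecreasing, truncation can only lower the integral
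below, for either sign of \(f(w)\). On \(\Ecal_n\), Lemma~\ref{lem:rank} gives
\begin{align*}
\E(\Delta_f\mid\Dcal)
&\ge\int\!\!\int_0^{f(w)}\{\widehat\Gamma(s_u\mid w)-\tau\}\dd u\dd P(w)\\
&\ge\int\!\!\int_0^{f(w)}\{\Gamma(s_u\mid w)-\tau\}\dd u\dd P(w)
+\ZZ(f)-O(1)\norm f_\infty\int_0^1\gamma\dd t,
\end{align*}
where \(\ZZ(f)=\int\!\int_0^{f(w)}Z(s_u,w)\dd u\dd P(w)\). The last term is
\(O_p(\delta_n\sqrt{J_n/n})\) uniformly on \(\mathcal S\). By A3,
\(\Gamma(s_u\mid w)-\Gamma(s_0\mid w)\) has the sign of \(u\) and absolute
value \(\gtrsim|\bar u|\), while
\(|\Gamma(s_0\mid w)-\tau|\lesssim J_n^{-r}\). Also
\(\int_0^a\bar u\dd u\gtrsim\phi(a)\) for every real \(a\). The first term is
therefore at least \(c\Hcal(f)-O(J_n^{-r})\norm f_1\), for a constant \(c>0\).

\emph{Step 4: averaging the rank noise.} Condition on \(\Tcal\) and work on
\(\Ecal_n\). Cut \([0,1]\) into consecutive intervals \(E_1,E_2,\ldots\) of
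length \(3h\), the last possibly shorter. Then \(\ZZ(f)-\ZZ(f')=\sum_lS_l\),
where
\[
S_l=\int_{t\in E_l}\int_{f'(w)}^{f(w)}Z(s_u,w)\dd u\dd P(w).
\]
The \(S_l\) are centered. Those with even \(l\) depend on disjoint sets of
training responses and are independent, as are those with odd \(l\). The
integral triangle inequality for \(\norm\cdot_{\psi_2}\), the Cauchy--Schwarz
inequality, and \(P(t\in E_l)\lesssim h\) give
\[
\norm{S_l}_{\psi_2}^2
\lesssim\frac1{nh}\Big(\int_{t\in E_l}|f-f'|\dd P\Big)^2
\lesssim\frac1n\int_{t\in E_l}(f-f')^2\dd P .
\]
Summing over even and odd \(l\) separately, we obtain
\(\norm{\ZZ(f)-\ZZ(f')}_{\psi_2}\lesssim n^{-1/2}\norm{f-f'}_2\). The process
is continuous because \(Z\) is bounded. By \eqref{eq:dudley},
\(\sup_{\mathcal S}|\ZZ|=O_p(\delta_n\sqrt{J_n/n})\).

\emph{Step 5: convexity.} Combine Steps 2--4 with \eqref{eq:small} and average
over the \(L\) folds, which requires no independence between folds. We obtain
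\(D_n(f)\ge c\Hcal(f)-\epsilon_n\) on \(\mathcal S\), with
\(\epsilon_n=o_p(x_n)\) free of \(f\). For \(f\notin\mathcal S\), choose
\(\lambda\in(0,1)\) with \(\Hcal(\lambda f)=x_n\). The function \(D_n\) is
convex and \(D_n(0)=0\). On the event \(\epsilon_n\le cx_n\), whose probability
tends to one, it follows that
\[
D_n(f)\ge\lambda^{-1}D_n(\lambda f)\ge cx_n-\epsilon_n . \qedhere
\]
\end{proof}

\section{Proofs of Group Recovery and the Curve Rate}
\label{sec:selection}

To separate distinct curves we need an \(L^1\) form of A1. It follows by
partialling out, as in \citet{robinson1988}.

\begin{lemma}[Identification in \(L^1\)]
\label{lem:design}
Under A1, if \(f(W)=X\alpha(T)+C^\top\xi\) with \(\alpha\) bounded, then
\(\int_0^1|\alpha|\dd t\lesssim\norm f_1\).
\end{lemma}

\begin{proof}
Taking \(\xi=0\) in A1 shows that \(\E(X^2\mid T)\gtrsim1\). Since \(X\) is
bounded, \(\E(|X|\mid T)\gtrsim1\) as well. The vector
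\(\widetilde C=C-X\E(XC\mid T)/\E(X^2\mid T)\) is bounded, and
\(\E(X\widetilde C\mid T)=0\). By A1,
\[
|\xi|^2\lesssim\E(\widetilde C^\top\xi)^2
=\E\{f(W)\widetilde C^\top\xi\}\lesssim|\xi|\,\norm f_1 .
\]
Hence \(\int_0^1|\alpha|\dd t\lesssim\E|X\alpha(T)|
\lesssim\norm f_1+|\xi|\lesssim\norm f_1\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Write the fitted functions under a partition \(\Gcal\) as
\(v_k^*+\widehat f_k\), with \(\widehat f_k\in\Vcal_k\). The functions
\(v_1^*,\ldots,v_K^*\) form a feasible fit under \(\Gcal_0\), so
\begin{equation}
\label{eq:compare}
L_n(\Gcal)-L_n(\Gcal_0)\ge\sum_{k=1}^KD_{nk}(\widehat f_k).
\end{equation}

Suppose that \(\Gcal\) is a proper refinement. By \eqref{eq:penalty},
Theorem~\ref{thm:loss} applies with \(x_n=a_nJ_n\), and the right side of
\eqref{eq:compare} is at least \(-o_p(a_nJ_n)\). The partition has at least one
extra block. Therefore \(IC_n(\Gcal)-IC_n(\Gcal_0)\ge a_nJ_n\{1-o_p(1)\}\).

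Any other \(\Gcal\ne\Gcal_0\) fits one common spline to two responses \(k,k'\)
from different true groups. Lemma~\ref{lem:design}, the triangle inequality,
and A2 give
\[
\norm{\widehat f_k}_1+\norm{\widehat f_{k'}}_1
\gtrsim\int_0^1|\alpha^*_{g_0(k)}-\alpha^*_{g_0(k')}|\dd t\gtrsim1,
\]
where each norm uses the covariate law of its own response. Jensen's inequality
gives \(\Hcal_k(f)\ge\phi(\norm f_1)\). Hence at least one of
\(\Hcal_k(\widehat f_k)\) and \(\Hcal_{k'}(\widehat f_{k'})\) exceeds a fixed
constant \(x_0\in(0,1]\). Theorem~\ref{thm:loss} with \(x_n=x_0\) and
\eqref{eq:compare} yield
\begin{equation}
\label{eq:gap}
L_n(\Gcal)-L_n(\Gcal_0)\ge cx_0-o_p(1).
\end{equation}
The penalties differ by at most \(Ka_nJ_n\to0\).

In both cases \(IC_n(\Gcal)>IC_n(\Gcal_0)\) with probability tending to one.
Since there are finitely many partitions, \(\Pp(\widehat\Gcal=\Gcal_0)\to1\),
and so \(\Pp(\widehat M=M_0)\to1\). A partition with \(M_0\) blocks is never a
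proper refinement, so \eqref{eq:gap} alone proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Put \(\zeta_n=J_n/n+J_n^{-2r}\). For \(\Gcal=\Gcal_0\), the sum in
\eqref{eq:compare} is at most zero. Theorem~\ref{thm:loss} then gives
\(\Pp\{\Hcal_k(\widehat f_k)\ge x_n\}\to0\) whenever \(x_n\le1\) and
\(x_n/\zeta_n\to\infty\), however slowly. Thus
\(\Hcal_k(\widehat f_k)=O_p(\zeta_n)\). Since \(r\ge1/2\), we have
\(J_n\zeta_n=O(1)\), and \eqref{eq:norms} gives
\(\norm{\widehat f_k}_2^2=O_p(\zeta_n)\). By A1,
\(\int_0^1(\widehat\alpha_m-\alpha_m^*)^2\dd t=O_p(\zeta_n)\), and A2 allows
\(\alpha_m^*\) to be replaced by \(\alpha_m^0\).
\end{proof}

\end{document}
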